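# Factorizing the Provenance of Self-join Free Conjunctive Queries with Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much shorter the provenance of a self-join-free conjunctive query becomes when the formula may contain negated tuples. Makhija and Gatterbauer minimize over positive factorizations, for which they give an Integer Linear Program and a constant-factor approximation. We show that the restriction to positive formulas can cost a polynomial factor. For the chain query with eight atoms, there are arbitrarily large databases $D$ on which *every* positive formula is $|D|^{\Omega(1)}$ times longer than a constant-depth formula with negation. For every $\kappa$, there is a fixed cyclic query for which this factor reaches $|D|^\kappa$. For queries with at most three atoms, it never exceeds 13.

We also show that the minimum length with negation is hard to estimate. For a fixed query with nine atoms, it is NP-hard to approximate within any constant. For every $\varepsilon>0$, there is a fixed query for which it is NP-hard to approximate within $2^{(\log |D|)^{1-\varepsilon}}$. In all results, every tuple is a variable and formulas must be exactly equivalent to the provenance.

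## 1 Introduction

Can a provenance formula become shorter by saying that some tuples are *absent*? And if so, how close to the shortest formula can an efficient algorithm get? This paper studies both questions for self-join-free conjunctive queries (sj-free CQs).

Makhija and Gatterbauer [17] introduced minFACT, the problem of finding a shortest formula equivalent to the provenance of an sj-free CQ. They search among the positive formulas obtained by assigning a query plan to each witness. An Integer Linear Program (ILP) finds the best such formula, and LP rounding comes within a factor that depends only on the query. We ask whether these guarantees extend to all Boolean formulas. Write $L^+$ for the minimum length of a positive formula and $L^\neg$ for the minimum length with negation.

There are two reasons to expect that negation is of little use here. 1) The minterms of a provenance formula have constant size, unlike those in the classical separations between monotone and general formulas. 2) Every tuple can be switched off, so a database cannot hard-wire a promise about the input. Nevertheless, negation saves polynomial factors and rules out constant-factor approximation unless P = NP.

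| Query | Result | Where |
|---|---|---|
| At most 3 atoms | $L^+\le 13\,L^\neg$ on every database | Thm. 6.1 |
| Necklace with 6 atoms | $L^+/L^\neg$ can reach $\lvert D\rvert^{1/34-o(1)}$ | Thm. 7.1 |
| Necklace depending on $\kappa$ | $L^+/L^\neg$ can reach $\lvert D\rvert^{\kappa}$ | Thm. 7.2 |
| Chain with at least 8 atoms | $L^+/L^\neg$ can reach $\lvert D\rvert^{1/1000}$ | Thm. 7.3 |
| Necklace with 9 atoms | $L^\neg$ is NP-hard to approximate within any constant | Cor. 8.2 |
| Necklace depending on $\varepsilon$ | The same within $2^{(\log\lvert D\rvert)^{1-\varepsilon}}$ | Cor. 8.2 |

These results neither use nor contradict the theorems of [17] when those are read as statements about positive formulas. They show that this reading is necessary. Once negated literals are allowed, even the exact ILP optimum can be polynomially too long.

**Contributions & Outline.** ① After related work (Section 2) and definitions (Section 3), Section 4 builds a gadget in which many witnesses are expensive, but few of them are needed in any one world. ② Section 5 gives a lower bound for all positive formulas, whether or not they come from query plans. ③ Section 6 shows that negation saves only a constant factor for three atoms. ④ Section 7 proves polynomial savings, including for chains, which belong to the linear queries that [17] conjectures to be tractable. ⑤ Section 8 proves hardness of approximation.

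**Appendix.** Complete proofs are in Appendices A–E.

## 2 Related Work

**Provenance Factorization.** Olteanu and Závodný [19] give asymptotic size bounds for factorized query results. Our closest predecessor [17] asks for the best factorization of each individual instance. Both use only sums and products. We are not aware of an earlier polynomial gap between positive and general formulas for the provenance of a fixed sj-free CQ.

**The Power of Negation.** Negation can shorten formulas superpolynomially, as for perfect matching [22]. It also helps in constant depth [1, 7, 8]. The functions in these separations have minterms of unbounded size, so they are not the provenance of a fixed CQ.

**Subgraph Isomorphism.** On complete databases, the provenance of a graph query is the colored subgraph isomorphism function. Its monotone arithmetic formula size is governed by treedepth [14], and Kush and Rossman [15] relate treedepth to Boolean formula size. They also improve on recursive doubling for products of permutation matrices. That upper bound needs a promise on the input, whereas our formulas are correct on every subset of the database.

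**Lifting.** Our lower bound for positive formulas is a tool, and its method is not new. It follows the top-down approach of Karchmer and Wigderson [13] and Raz and McKenzie [21], uses Tseitin's parity constraints [23], and restores density as in [12]. Lifting theorems with nearly tight exponents appear in [9, 16]. We prove a version for correlated variables, which our databases require.

**Boolean Minimization.** Finding a minimum equivalent formula is $\Sigma_2^p$-complete under Turing reductions [5]. Recent work gives ETH-hardness for approximating monotone circuit size [6]. Our hardness results concern formulas with negation and hold when the input is the explicit, constant-width DNF of a fixed query.

## 3 Formal Setup

### 3.1 Queries and provenance formulas

A *query* is a connected Boolean sj-free CQ. A *witness* of $Q$ in $D$ is a satisfying valuation, which we identify with its set of tuples. Each tuple is a Boolean variable, and a *world* is a subset of $D$, viewed as a truth assignment. The provenance $\mathrm{Prov}(Q,D)$ is true in exactly the worlds that contain a witness.

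A *formula* is built from literals with $\wedge$ and $\vee$. Its length $\mathrm{len}$ counts occurrences of literals. It is *positive* if no literal is negated. Constants are free, since they can be simplified away.

**Definition 3.1 (Minimal lengths).** $L^\neg(Q,D)$ is the minimum length of a formula equivalent to $\mathrm{Prov}(Q,D)$. $L^+(Q,D)$ is the same minimum over positive formulas.

Every formula returned by the algorithms of [17] has length at least $L^+$. The query is always fixed, and asymptotic notation hides constants that depend on it. The notation $\tilde\Omega$ also hides a power of the logarithm. Logarithms are binary.

We use the *chain*
$$Q_k^\infty \mathrel{:\!-} R_1(z_0,z_1),\dots,R_k(z_{k-1},z_k)$$
and the *necklace*, which has $3k+3$ atoms:
$$\begin{aligned}Q_k^\diamond \mathrel{:\!-}\;& H(p,u),\ J_0(u,a_1,c_1),\ R_1(a_1,x_1),\ S_1(x_1,b_1),\ J_1(b_1,c_1,a_2,c_2),\ \dots,\\ &R_k(a_k,x_k),\ S_k(x_k,b_k),\ J_k(b_k,c_k,v),\ H'(v,p').\end{aligned}$$
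We abbreviate $H[u]=\bigvee_p H(p,u)$ and $H'[v]=\bigvee_{p'}H'(v,p')$.

### 3.2 Known results that we use

**Fact 3.2 (Nechiporuk [18]; see [24, Ch. 8]).** Let $Y_1,\dots,Y_q$ be disjoint sets of variables on which $f$ depends. Suppose that fixing the variables outside $Y_j$ in all possible ways yields $n_j$ distinct functions. Then every formula for $f$ has length at least $\frac14\sum_j\log n_j$.

**Fact 3.3 (see [24]).** Symmetric Boolean functions have formulas of polynomial length.

A *$k$-CSP* has variables, labels $[t]$, and constraints. Each constraint consists of $k$ distinct variables and a list of allowed label tuples, and some list is nonempty. The size $n$ includes $t$ and the lists. We write $\mathrm{opt}$ for the maximum number of constraints satisfied by one labeling.

**Fact 3.4 (PCP theorems).** It is NP-hard to distinguish satisfiable $k$-CSPs from those in which at most a $\delta$ fraction of the constraints can be satisfied:

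- (a) for $k=2$ and every constant $\delta>0$ [2, 3, 20];
- (b) for every $\varepsilon>0$, some constant $k$, and $\delta=2^{-(\log n)^{1-\varepsilon}}$ ([10]; see [11, Thm. 1.5]).

The Sliding Scale Conjecture [4] implies the same for some constant $k$ and $\delta=n^{-\Omega(1)}$.

## 4 Rerouting Witnesses with Negation

Our gadget splits an object $a$ into two parts in $t$ different ways. Matching parts determine $a$, while mismatched parts lose much of it.

**Definition 4.1 (Crown system).** A *crown system* with $t$ indices and *slack* $d$ consists of a finite set $A$ and maps $c,x$ on $A\times[t]$ such that:

- (C1) each of $c(a,i)$ and $x(a,i)$ determines $i$;
- (C2) the pair $(c(a,i),x(a,i))$ determines $a$;
- (C3) the set $E=\{(c(a,i),x(a,j)) : a\in A,\ i\ne j\}$ has size at most $|A|/d$.

**Lemma 4.2 (Small crown systems).** *For all $t,d\ge1$, there is a crown system with $|A|=2^{8r}$, where $r=\max\{6,\lceil\log(dt^2)\rceil\}$. The map $c$ takes $t\sqrt{|A|}$ values, and the system can be built in time polynomial in $dt$. In particular, $|A|=t^{16}$ if $d=1$ and $t\ge8$ is a power of two.*

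**Definition 4.3 (Bead).** The *bead* of a crown system consists of the tuples $R(a,x(a,j))$ and $S(x(a,j),a)$ for all $a$ and $j$. Its *ports* are the pairs $(a,i)$, stored in the database as $(a,c(a,i))$.

In a world, port $(a,i)$ is *linked* to port $(b,i')$ *via* $x$ if $c(a,i)=c(b,i')$ and both $R(a,x)$ and $S(x,b)$ are true. The link is *cheap* if $(c(a,i),x)\in E$.

Negation enters through the *selector*
$$\mathrm{sel}(a,i)=R(a,x(a,i))\wedge S(x(a,i),a)\wedge\bigwedge_{j<i}\big(\neg R(a,x(a,j))\vee\neg S(x(a,j),a)\big).$$
It says that $i$ is the first open route from $a$ back to $a$. Its length is at most $2t$, and for each $a$ at most one selector is true.

**Lemma 4.4 (Rerouting).** *Suppose that $(a,i)$ is linked to $(b,i')$ in some world. Then in that world the two ports have a cheap link, or $(b,i')=(a,i)$ and $\mathrm{sel}(a,i)$ is true.*

**Corollary 4.5 (Slots).** *Call the elements of $E\sqcup A$ slots. There are formulas $\lambda_{s,\pi}$ and $\rho_{s,\pi}$, for slots $s$ and ports $\pi$, such that*
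$$\pi\text{ is linked to }\pi'\iff\bigvee_s\lambda_{s,\pi}\wedge\rho_{s,\pi'}.$$
*For each $\pi$, at most $t$ of the $\lambda_{s,\pi}$ are nonzero, and their total length is at most $3t$. The same holds for $\rho$.*

**Example 1 (Two indices).** Let $A=[n]^2$, $x(a,i)=(i,a_i)$, and $c(a,i)=(i,a_{3-i})$. A mismatched pair shows the same coordinate twice, so $|E|=2n$. A plan that branches on $c$ and $x$ has $2n^2+2n$ branches. With selectors, the two matching branches of each $a$ share one slot, and $n^2+2n$ slots suffice. Lemma 4.2 turns this constant saving into a polynomial one.

## 5 A Lower Bound for Positive Formulas

For a set $X$ of query variables, an *$X$-component* is a maximal set of atoms connected through variables outside $X$. For a nonempty set $P$ of witnesses, the *weight* of $X$ is
$$\mathrm{wt}_P(X)=\frac{|P|}{\max_\alpha|\{\mathbf w\in P:\mathbf w|_X=\alpha\}|}.$$
The weight can only grow when $X$ grows.

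**Definition 5.1 (Elimination game).** A position is a pair $(X,C)$, where $C$ is an $X$-component. Initially $X=\emptyset$. In each round, *Picker* adds a variable to $X$, and *Keeper* replaces $C$ by one of the new components contained in $C$. Keeper *secures* $\Lambda$ if she can guarantee $\mathrm{wt}_P(X)\ge\Lambda$ whenever $C$ is a single atom with all its variables in $X$.

**Lemma 5.2 (Positive formulas are long).** *If Keeper secures $\Lambda\ge2$ for some set $P$ of witnesses of $Q$ in $D$, then $L^+(Q,D)=\tilde\Omega(\Lambda)$.*

*Proof Intuition.* We walk down the formula with a set of witnesses and a set of witness-free worlds. Whenever many witnesses share a value, Picker plays its variable, and the worlds are restricted to follow Keeper's answer. At a leaf, the picked variables have weight at least $\Lambda$, so few witnesses remain. This is possible only if the formula has many leaves.

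## 6 Queries with Constant Savings

Negation cannot help much for the 2-star, the 3-chain, or the triangle query of [17].

**Theorem 6.1 (Three atoms).** *If $Q$ has at most three atoms, then $L^+(Q,D)\le13\,L^\neg(Q,D)$ for every $D$.*

## 7 Queries with Polynomial Savings

In this section, $t\ge8$ is a power of two. All upper bounds are attained by formulas whose depth, with unbounded fan-in, depends only on the query.

### 7.1 Necklace queries

**Theorem 7.1 (Six atoms).** *For every $t$, there is a database $D$ of size $\Theta(t^{34})$ with*
$$L^\neg(Q_1^\diamond,D)=O(t^{35})\qquad\text{and}\qquad L^+(Q_1^\diamond,D)=\tilde\Omega(t^{36}).$$

*Proof Intuition.* A positive formula essentially repeats $H$ and $H'$ once for each of the $t|A|$ ports. With negation, one copy for each of at most $2|A|$ slots is enough.

The saving can be repeated at every level of a balanced recursion while the database grows only by a constant factor.

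**Theorem 7.2 (Every polynomial factor).** *Let $j\ge2$ and $k=2^j-1$. For every $t$, there is a database $D$ of size $\Theta(t^{34})$ with*
$$L^\neg(Q_k^\diamond,D)=O(t^{16j+35})\qquad\text{and}\qquad L^+(Q_k^\diamond,D)=\tilde\Omega(t^{17j}).$$
*Thus, for large $t$, we have $L^+\ge|D|^\kappa L^\neg$ if $j\ge34\kappa+36$, and $L^\neg\le(L^+)^{0.95}$ if $j\ge234$.*

### 7.2 Chain queries

The provenance of a chain expresses reachability in subgraphs of a fixed layered graph. Negation helps even here.

**Theorem 7.3 (Chains).** *For every $k\ge8$, there are arbitrarily large databases $D$ with*
$$L^+(Q_k^\infty,D)\ge|D|^{1/1000}\,L^\neg(Q_k^\infty,D).$$

*Proof Intuition.* A chain cannot require the two ports of a bead to have the same $c$-value. We therefore add a second crown system whose indices are the $c$-values of the first. Witnesses with different $c$-values still exist, but they are cheap in the second system.

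## 8 Hard Queries for Approximation

Selectors choose one index out of $t$, just as a labeling chooses one label per variable. This lets $L^\neg$ measure the optimum of a CSP.

**Theorem 8.1 (Formula length encodes CSP value).** *Fix $k\ge2$. Given a $k$-CSP, one can compute in polynomial time a database $D$ and a positive integer $\Delta$ such that*
$$\tfrac14\,\Delta\cdot\mathrm{opt}\ \le\ L^\neg(Q_k^\diamond,D)\ \le\ 4(k+1)k^k\,\Delta\cdot\mathrm{opt}.$$

*Proof Intuition.* In each world, the witnesses that cannot be rerouted correspond to constraints satisfied by the selected labels. The formula ranks them and sends each to its own slot. Fact 3.2 shows that no formula does much better.

**Corollary 8.2 (Inapproximability).**

- (a) *Approximating $L^\neg(Q_2^\diamond,D)$ within any constant factor is NP-hard.*
- (b) *For every $\varepsilon>0$, there is a $k$ such that approximating $L^\neg(Q_k^\diamond,D)$ within $2^{(\log|D|)^{1-\varepsilon}}$ is NP-hard.*
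- (c) *If the Sliding Scale Conjecture holds, then for some $k$ and $\delta>0$, approximating $L^\neg(Q_k^\diamond,D)$ within $|D|^\delta$ is NP-hard.*

## 9 Conclusion

Positive factorizations of provenance can be polynomially longer than necessary, even for chain queries. With negation allowed, some fixed queries admit no constant-factor approximation unless P = NP. Our separations are asymptotic: the databases are very large, and we have not optimized the exponents. We leave open whether polynomial savings occur with four or five atoms, or for chains of length four to seven. We also do not know whether Corollary 8.2 holds for an acyclic query.

## A Proofs for Section 4: Rerouting Witnesses

**Proof of Lemma 4.2.** We choose sets $N_1,\dots,N_t\subseteq[8r]$ of size $4r$ with $|N_i\setminus N_j|\ge r$ for $i\ne j$, using the greedy Gilbert–Varshamov argument. There are at least $2^{8r}/(8r+1)$ candidates. A chosen set excludes only sets at Hamming distance less than $2r$. By Hoeffding's inequality, there are at most $2^{8r}e^{-r}$ of those. Since $r\ge6$, the greedy procedure finds at least $e^r/(8r+1)\ge2^{r/2}\ge t$ sets.

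Let $A=\{0,1\}^{8r}$ and
$$x(a,i)=(i,\,a|_{N_i}),\qquad c(a,i)=(i,\,a|_{[8r]\setminus N_i}).$$
Properties (C1) and (C2) are immediate, and $c$ takes $t\,2^{4r}$ values. For $i\ne j$, the pair $(c(a,i),x(a,j))$ does not depend on the bits of $a$ in $N_i\setminus N_j$. Hence $|E|\le t^2\,2^{7r}\le|A|/d$. The construction takes time $2^{O(r)}$. ∎

**Proof of Lemma 4.4.** Let the link be via $x$. By (C1), we have $i'=i$ and $x=x(a,j)=x(b,j)$ for some $j$. If $j\ne i$, the link is cheap. If $j=i$, then $b=a$ by (C2). In that case, either $\mathrm{sel}(a,i)$ is true, or some $j'<i$ gives a link via $x(a,j')$, which is cheap. ∎

**Proof of Corollary 4.5.** For a slot $s=(c,x)\in E$ and a port $\pi=(a,i)$ with $c(a,i)=c$, put $\lambda_{s,\pi}=R(a,x)$ and $\rho_{s,\pi}=S(x,a)$, provided these tuples exist. For a slot $a\in A$, put $\lambda_{a,(a,i)}=\rho_{a,(a,i)}=\mathrm{sel}(a,i)$. All other formulas are 0.

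A true disjunct for a slot in $E$ is a link. A true disjunct for a slot $a$ forces $\pi=\pi'$, because at most one selector of $a$ is true. That selector then supplies a link. The converse is Lemma 4.4. Finally, each port has $t-1$ nonzero formulas $\lambda$ of length 1 and one of length at most $2t$, and likewise for $\rho$. ∎

## B Proof for Section 5: Positive Formulas

**Proof of Lemma 5.2.** Let $Q$ have $\nu$ variables. Let $\varphi$ be a positive formula for the provenance, with binary gates, no constants, and length $\ell$. We may assume $\ell\le\Lambda$.

**Witness-free worlds.** A *color* for a variable $y$ is an even-weight vector over $\mathbb F_2$, indexed by the atoms that contain $y$. A *cell* is a pair $(y,\alpha)$ of a variable and a domain value. A *coloring* $\eta$ gives each cell a color for its variable.

Set $\chi_g=1$ for one atom $g$ and $\chi_g=0$ for all others. The world $D_\eta$ contains a tuple $\tau\in D$ of atom $g$ iff
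$$\chi_g+\sum_{y\in\mathrm{var}(g)}\eta(y,\tau_y)_g=0.\tag{1}$$
It contains no witness, since summing (1) over the tuples of a witness would give $1=0$.

**States.** A state consists of a subformula $\psi$, a game position $(X,C)$, a nonempty set $W\subseteq P$, a set of *frozen* cells with fixed colors, and a nonempty set $Y$ of colorings that respect those colors. Let $\mu$ be the density of $Y$ among all colorings that respect them. We maintain three invariants.

- (I1) $\psi$ is true on every witness in $W$, viewed as a world, and false on $D_\eta$ for every $\eta\in Y$.
- (I2) The witnesses in $W$ agree on $X$. For $\mathbf w\in W$, the cell $(y,\mathbf w_y)$ is frozen iff $y\in X$.
- (I3) $C$ has parity 1, and every other $X$-component has parity 0.

Here the *parity* of a component $C'$ is
$$\sum_{g\in C'}\Big(\chi_g+\sum_{y\in\mathrm{var}(g)\cap X}\eta(y,\mathbf w_y)_g\Big).$$
By (I2), it is the same for all $\mathbf w\in W$ and $\eta\in Y$. We start with $\psi=\varphi$, $X=\emptyset$, $W=P$, no frozen cells, and all colorings. The invariants hold because $Q$ is connected.

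Fix a constant $\epsilon>0$ such that any $\nu$ cells have at most $1/(2\epsilon)$ joint colors, and put
$$\theta=\frac{2\nu\log(2^\nu\Lambda)}{\log(1+\epsilon)}=O(\log\Lambda).$$
Call $W$ *spread* if no variable outside $X$ takes one value on more than $|W|/\theta$ of its witnesses. Call $Y$ *balanced* if, for every set of at most $\nu$ unfrozen cells, no joint color occurs in more than a $(1+\epsilon)/n$ fraction of $Y$, where $n$ is the number of joint colors of these cells. In that case, each joint color occurs in at least a fraction
$$1-\frac{(n-1)(1+\epsilon)}{n}\ \ge\ \frac1{2n}.$$

**Operations.** We apply the following operations as long as possible.

*Pick* applies when $Y$ is balanced and $W$ is not spread. Choose a variable $y\notin X$ and a value that violate spreadness, and restrict $W$ to that value. Let Picker play $y$ and let Keeper answer.

We now choose a color for this cell that preserves (I3). The old component containing $y$ breaks into parts, each of which contains an atom with $y$. Without the contribution of $y$, the parities of the parts sum to the old parity. So do their required parities. An even number of parts therefore need to be flipped, and we put a 1 at one atom containing $y$ in each of them.

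Repeat this until $W$ is spread. Then freeze all the new cells with their chosen colors, and restrict $Y$ accordingly. These are at most $\nu$ cells, unfrozen by (I2). Since $Y$ was balanced, $\mu$ falls by a factor of at most 2.

*Freeze* applies when $W$ is spread and $Y$ is not balanced. Freeze a set of cells with a joint color that violates balance, and restrict $Y$. This multiplies $\mu$ by more than $1+\epsilon$. Repeat until $Y$ is balanced. Then delete from $W$ every witness that uses a newly frozen cell. If $f$ cells were frozen, this deletes at most an $f/\theta$ fraction of $W$.

*Descend* applies when $W$ is spread, $Y$ is balanced, and $\psi$ is not a leaf. If $\psi=\psi_1\vee\psi_2$, let $W_i$ be the witnesses in $W$ that satisfy $\psi_i$. Since $W=W_1\cup W_2$, some $i$ has
$$|W_i|/\mathrm{len}(\psi_i)\ge|W|/\mathrm{len}(\psi).$$
Move to $\psi_i$ and $W_i$. If $\psi=\psi_1\wedge\psi_2$, do the same with the sets $Y_i$ of colorings in $Y$ whose worlds falsify $\psi_i$.

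**Analysis.** Initially $Y$ is balanced. After Pick, $W$ is spread. After Freeze, $Y$ is balanced. Descend changes only one of the two sets. Hence some operation applies unless $\psi$ is a leaf, $W$ is spread, and $Y$ is balanced. Every operation freezes a cell or shrinks $\psi$, so the process ends.

The quantity $\mu/\mathrm{len}(\psi)$ starts at $1/\ell\ge1/\Lambda$ and never exceeds 1. Descend does not decrease it, and all Picks together divide it by at most $2^\nu$. Thus all Freezes together make at most $\log(2^\nu\Lambda)/\log(1+\epsilon)$ steps and freeze at most $\theta/2$ cells. Their deletions multiply $|W|$ by at least $1/2$ in total. In particular, $W$ stays nonempty.

Each picked variable divides $|W|$ by at most $\theta$, and Descend does not decrease $|W|/\mathrm{len}(\psi)$. At the final leaf, therefore,
$$|W|\ge\frac{|P|}{2\ell\,\theta^\nu}.$$

The leaf is a tuple $\tau$ of some atom $g$. By (I1), every witness in $W$ contains $\tau$. Since $W$ is spread and $\theta>1$, all variables of $g$ lie in $X$. So $\{g\}$ is an $X$-component. Again by (I1), $\tau$ violates (1), so this component has parity 1. By (I3), $C=\{g\}$.

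Keeper's guarantee now gives $|W|\le|P|/\Lambda$. Hence $\ell\ge\Lambda/(2\theta^\nu)$. ∎

## C Proof for Section 6: Constant Savings

**Proof of Theorem 6.1.** Discard the tuples that lie in no witness. The provenance depends on all remaining tuples, so $|D|\le L^\neg$. With at most two atoms, the provenance has a positive read-once form, and we are done.

Let the atoms be $R,S,T$. Group the tuples of each atom by their values on the variables shared with other atoms. A *triangle* is a triple of groups, one per atom, that join. Any two of its groups determine the third. Write $r,s,t$ for the sizes of the three groups.

Each triangle contributes to the provenance the conjunction of its three group disjunctions. Assign each triangle to a largest one of its groups, and factor out each group once. Each triangle then pays only for its two smaller groups, so
$$L^+\le|D|+\sum_{\text{triangles}}\big(\min(r,s)+\min(s,t)+\min(r,t)\big).$$
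By symmetry, it suffices to show $\sum\min(r,t)\le4L^\neg$.

For a valuation $\alpha$ of $\mathrm{var}(R)\cap\mathrm{var}(T)$ and an integer $j$, form a block from the $j$-th tuple of every $R$-group and $T$-group that agrees with $\alpha$ and has at least $j$ tuples. These blocks are disjoint. Let $n_{\alpha,j}$ count the triangles that agree with $\alpha$ and have $\min(r,t)\ge j$.

Each $S$-group lies in at most one triangle that agrees with $\alpha$. Set all $R$- and $T$-tuples outside the block to false. By choosing which $S$-groups are true, we can retain any subset of the $n_{\alpha,j}$ triangles. Each retained triangle gives a different term with two variables, so there are at least $2^{n_{\alpha,j}}$ subfunctions. Fact 3.2 yields
$$4L^\neg\ge\sum_{\alpha,j}n_{\alpha,j}=\sum_{\text{triangles}}\min(r,t).\qquad∎$$

## D Proofs for Section 7: Polynomial Savings

Take the crown system of Lemma 4.2 with $t$ indices and slack 1. It has $|A|=t^{16}$, a set $\Pi$ of $M=t^{17}$ ports, and at most $2|A|$ slots.

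Each set $P$ below is parameterized by a Cartesian product. If the values on $X$ determine some parameters that have $\Lambda$ joint values, then $\mathrm{wt}_P(X)\ge\Lambda$. We say that Keeper *follows* an atom if she always keeps its component.

### D.1 Necklace queries

In both proofs, each pair $R_l,S_l$ is a copy of the bead. A witness is *diagonal* if, for each $l$, there is a port $(a,i)$ with
$$a_l=b_l=a,\qquad c_l=c(a,i),\qquad x_l=x(a,i).$$
Let $P$ be the set of diagonal witnesses.

Bead $l$ is *cut* if $X$ contains $c_l$ and at least one of $a_l,x_l,b_l$. The atoms $J_{l-1}$ and $J_l$ lie in different $X$-components iff bead $l$ is cut. In that case, (C1) and (C2) show that the values on $X$ determine the $l$-th port of a diagonal witness.

**Proof of Theorem 7.1.** Let
$$H=[t^2]\times[M],\qquad J_0=[M]\times\Pi,\qquad J_1=\Pi\times[M],\qquad H'=[M]\times[t^2].$$
Then $|D|=\Theta(M^2)=\Theta(t^{34})$.

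*Upper bound.* By Corollary 4.5 and distributivity, the provenance is equivalent to
$$\bigvee_s\Big[\bigvee_u\Big(H[u]\wedge\bigvee_\pi\big(J_0(u,\pi)\wedge\lambda_{s,\pi}\big)\Big)\Big]\wedge\Big[\bigvee_v\Big(H'[v]\wedge\bigvee_\pi\big(\rho_{s,\pi}\wedge J_1(\pi,v)\big)\Big)\Big].$$
Omit the terms in which $\lambda$ or $\rho$ is 0. For each $u$, the copies of $H[u]$ cost at most $2|A|t^2$, and the inner disjunctions cost at most $4tM$ in total. The same holds for each $v$. The length is therefore $O(Mt^{18})=O(t^{35})$.

*Lower bound.* Keeper keeps both $H$ and $H'$ while they are connected. The pick that separates them is $u$, is $v$, or cuts the bead.

- If it is $u$, she follows $H'$. In the end, $X\supseteq\{u,v,p'\}$.
- If it is $v$, she follows $H$. In the end, $X\supseteq\{u,v,p\}$.
- Otherwise, she follows $H$. In the end, $X$ determines $u$, $p$, and the port.

In each case, the weight is at least $M^2t^2=t^{36}$. Apply Lemma 5.2. ∎

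**Proof of Theorem 7.2.** Give each of $p,u,v,p'$ a single value, so that $H$ and $H'$ are single tuples. Let $J_0$ and $J_k$ contain all ports, and let $J_l=\Pi\times\Pi$ for $0<l<k$. Then $|D|=\Theta(t^{34})$.

*Upper bound.* Let $\lambda^l,\rho^l$ be the formulas of Corollary 4.5 for bead $l$. For $0<l<k$, put
$$G_l(s,s')=\bigvee_{\pi,\pi'}\rho^l_{s,\pi}\wedge J_l(\pi,\pi')\wedge\lambda^{l+1}_{s',\pi'}.$$
At the two ends, put
$$G_0(s)=H\wedge\bigvee_\pi\big(J_0(\pi)\wedge\lambda^1_{s,\pi}\big),\qquad G_k(s)=H'\wedge\bigvee_\pi\big(\rho^k_{s,\pi}\wedge J_k(\pi)\big).$$
Each of these formulas has length $O(M^2t)=O(t^{35})$. The provenance is equivalent to
$$\bigvee_{s_1,\dots,s_k}G_0(s_1)\wedge G_1(s_1,s_2)\wedge\dots\wedge G_k(s_k).$$
There are $2^j$ factors. Branch on the middle slot and recurse on both halves. Each level multiplies the length by at most $4|A|$, so the total is $O(t^{16j+35})$.

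*Lower bound.* Keeper maintains an interval of consecutive $J$-atoms, initially all $2^j$ of them. A pick cuts at most one bead. When it splits her interval, she keeps a larger part. At least $j$ beads are cut by the time a single $J$-atom remains. Their ports are independent parameters of $P$, so she secures $M^j=t^{17j}$. Apply Lemma 5.2.

The ratio $L^+/L^\neg$ is thus $\tilde\Omega(t^{j-35})$, which exceeds $|D|^\kappa$ for large $t$ if $j\ge34\kappa+36$. Finally, $16j+35<0.95\cdot17j$ for $j\ge234$. ∎

### D.2 Chain queries

**Proof of Theorem 7.3.** We first treat $k=8$.

*The database.* The map $c$ takes $t^9$ values. Use them as the indices of a second crown system of slack 1. Denote its base set by $B$, its two maps by $\gamma,\xi$, and its set of mismatched pairs by $F$. Then $|F|\le|B|=t^{144}$. Put
$$n=|B||A|t=t^{161},\qquad m=n^2,\qquad K=t^2.$$

The set $P$ has one witness for each choice of $p,q\in[K]$, $u,s\in[m]$, $p'\in[mK]$, and $(\beta,a,i)\in B\times A\times[t]$:
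$$\begin{array}{lll}
z_0=p,&z_1=u,&z_2=(s,\gamma(\beta,c(a,i))),\\
z_3=(s,\beta,a,i,q),&z_4=(\beta,a),&z_5=(\beta,x(a,i)),\\
z_6=(\beta,a),&z_7=(a,\xi(\beta,c(a,i))),&z_8=p'.
\end{array}$$
Let $D$ consist of all tuples of these witnesses. Then $|D|=O(nm^2)=O(t^{805})$.

The relations $R_5,R_6$ form one bead for each $\beta$. In an arbitrary witness of $D$, the value $z_3=(s,\beta,a,i,q)$ determines $z_2$ and $z_4$ as above. The witness continues with
$$z_5=(\beta,x),\qquad z_6=(\beta,b),\qquad z_7=(b,\xi(\beta,c(b,i')))$$
for some $x$, $b$, and $i'$.

*Lower bound.* On $P$, the value of $z_2$ together with any one of $z_4,\dots,z_7$ determines $(s,\beta,a,i)$. Indeed, $z_2$ determines $s$, $c(a,i)$, and $i$. Each of $z_4,z_6$ gives $\beta$ and $a$. For $z_5$, use (C2) in the first system, and for $z_7$, use (C2) in the second.

Each of the following sets therefore has weight at least $nm^2K$:
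$$\{z_1,z_3\},\qquad\{z_2,z_7,z_8\},\qquad\{z_0,z_1,z_2,z_h\}\quad(4\le h\le7).$$
Keeper follows $R_3$ until the first of $z_1,z_2,z_3$ is picked.

- If it is $z_1$, she continues to follow $R_3$.
- If it is $z_3$, she follows $R_1$.
- If it is $z_2$ and one of $z_4,\dots,z_7$ has been picked, she follows $R_1$.
- If it is $z_2$ and none of them has been picked, she follows $R_8$.

In each case, $X$ ends up containing one of the listed sets. By Lemma 5.2, $L^+=\tilde\Omega(nm^2K)$.

*Upper bound.* View $D$ as a layered graph, and write $\langle y\rangle_h$ for the node with value $y$ in layer $h$. Let $\mathrm{Path}(y,y')$ be the DNF of all paths between two nodes. Let $\mathrm{Path}(y,*)$ be the DNF of all paths from $y$ to the last layer. Put
$$H[u]=\bigvee_pR_1(p,u),\qquad\mathrm{Head}(y)=\bigvee_u\big(H[u]\wedge R_2(u,y)\big).$$

A Head has length $O(mK)$. A node in layer 2 starts at most $nK\cdot t\cdot|A|\cdot t\le m$ paths to any given layer up to 7. A node in layer 5, 6, or 7 starts at most $|A|t\cdot mK\le nm$ paths to the last layer.

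Our formula is the disjunction of three kinds of terms.

(1) For each $(\gamma_0,\xi_0)\in F$ and $b\in A$, put $y_s=\langle s,\gamma_0\rangle_2$ and $y'=\langle b,\xi_0\rangle_7$, and take
$$\mathrm{Path}(y',*)\wedge\bigvee_s\big(\mathrm{Head}(y_s)\wedge\mathrm{Path}(y_s,y')\big).$$
The term is 0 if $y'$ is not a node.

(2) For each $\beta\in B$ and $(c,x)\in E$, take the same expression with $y_s=\langle s,\gamma(\beta,c)\rangle_2$ and $y'=\langle\beta,x\rangle_5$.

(3) For each $\beta\in B$ and $a\in A$, let $\mathrm{sel}_i$ be $\mathrm{sel}(a,i)$ in bead $\beta$. Put $y_{s,i}=\langle s,\gamma(\beta,c(a,i))\rangle_2$ and $y'_i=\langle a,\xi(\beta,c(a,i))\rangle_7$. Take $T\wedge\bigvee_s(U_s\wedge V_s)$, where
$$\begin{aligned}
T&=\bigvee_i\mathrm{sel}_i\wedge R_7(\langle\beta,a\rangle_6,y'_i)\wedge\mathrm{Path}(y'_i,*),\\
U_s&=\bigvee_u\Big(H[u]\wedge\bigvee_i\big(\mathrm{sel}_i\wedge R_2(u,y_{s,i})\big)\Big),\\
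V_s&=\bigvee_i\mathrm{sel}_i\wedge\mathrm{Path}(y_{s,i},\langle\beta,a\rangle_4).
\end{aligned}$$

A true term of kind (1) or (2) gives a path through all layers. In a true term of kind (3), all three parts use the same $i$, since at most one selector is true. That selector supplies the edges from layer 4 to layer 6, so there is again a full path.

Conversely, take a true witness, described as above. If $c(a,i)\ne c(b,i')$, then its $\gamma$- and $\xi$-values form a pair in $F$, and a term of kind (1) is true. Otherwise, $(a,i)$ is linked to $(b,i')$ in bead $\beta$. By Lemma 4.4, either a cheap link makes a term of kind (2) true, or the term of kind (3) for $(\beta,a)$ is true.

Terms of kinds (1) and (2) have length $O(nm+m(mK+m))=O(m^2K)$. In kind (3), $T$ has length $O(tmK)$, each $U_s$ has length $O(m(K+t^2))$, and each $V_s$ has length $O(t(t+m))$. These terms also have length $O(m^2K)$.

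There are at most $3|A||B|=3n/t$ terms. Thus $L^\neg=O(nm^2K/t)$ and $L^+/L^\neg=\tilde\Omega(t)$. This exceeds $|D|^{1/1000}$ for large $t$.

*Longer chains.* For $k>8$, extend each witness in $P$ by $z_9=\dots=z_k=0$. The formulas $\mathrm{Path}(y,*)$ grow by a constant factor, so the upper bound persists. Setting the new tuples to true recovers the provenance of the 8-chain, so the lower bound persists as well. ∎

## E Proofs for Section 8: Hard Queries

**Proof of Theorem 8.1.** Let constraint $e$ have the variables $z_{e,1},\dots,z_{e,k}$. Define $\mathrm{opt}'$ like $\mathrm{opt}$, except that each position $l\in[k]$ may use its own labeling $f_l$. Then
$$1\le\mathrm{opt}\le\mathrm{opt}'\le k^k\,\mathrm{opt}.\tag{2}$$
For the last inequality, give each variable $z$ the label $f_l(z)$ for an independent uniform $l$. Every satisfied constraint stays satisfied with probability at least $k^{-k}$.

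*The database.* Let $G$ be the set of pairs $g=(e,\sigma)$, where $\sigma$ is an allowed tuple of $e$. Take a crown system with $t$ indices and slack $|G|$. An *item* is a pair $h=(a,g)\in A\times G$. Let $m=|A||G|$ be the number of items.

For each $l$, the relations $R_l,S_l$ contain one bead for each CSP variable $z$, with all values tagged by $z$. We call it bead $(l,z)$. For an item $h=(a,g)$ with $g=(e,\sigma)$, define
$$\pi_l(h)=\big((z_{e,l},a),\ (g,c(a,\sigma_l))\big).$$
This pair determines $h$. For all items $h$ and all $u,v\in[m]$, insert the tuples
$$J_0(u,\pi_1(h)),\qquad J_l(\pi_l(h),\pi_{l+1}(h))\quad(0<l<k),\qquad J_k(\pi_k(h),v).$$
Finally, let $H=[K]\times[m]$ and $H'=[m]\times[K]$, where $K$ is a polynomial in the size of the CSP that we fix below. Put $\Delta=|A|mK$.

A witness uses the $J$-tuples of items $h_0,\dots,h_k$. The variables $c_l$ force all these items to have the same $g=(e,\sigma)$. Write $h_l=(\alpha_l,g)$. Then, in any world containing the witness, port $(\alpha_{l-1},\sigma_l)$ is linked to $(\alpha_l,\sigma_l)$ in bead $(l,z_{e,l})$.

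*Upper bound.* Call an item $(a,(e,\sigma))$ *active* in a world if its tuples in $J_1,\dots,J_{k-1}$ are true and, for every $l$, the selector $\mathrm{sel}(a,\sigma_l)$ is true in bead $(l,z_{e,l})$.

For fixed $a$, the true selectors define partial labelings $f_1,\dots,f_k$. Each constraint has at most one active item with this $a$, and has one only if these labelings satisfy it. So every world has at most $\mathrm{opt}'\cdot|A|$ active items.

Take any true witness and apply Lemma 4.4 to its $k$ links. Either one link can be made cheap without changing $p,u,v,p'$, or $h_0=\dots=h_k$ and this item is active. We use two kinds of slots for these two cases.

- *Cheap slots* are the triples $s=(l,g,(c,x))$ with $g=(e,\sigma)\in G$ and $(c,x)\in E$. There are at most $k|G||E|\le k|A|$ of them. Such a slot fixes $c_l=(g,c)$ and $x_l=(z_{e,l},x)$, and these two variables separate the query. Let $\mathrm{Left}_{s,u}$ be the DNF of all partial witnesses of $J_0,\dots,R_l$ with these values and with $u$. Define $\mathrm{Right}_{s,v}$ likewise from $S_l,\dots,J_k$.

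- *Rank slots* are the integers $s\in[\mathrm{opt}'\cdot|A|]$. Fix an order on the items, and let $\mathrm{rank}_s(h)$ say that $h$ is active and exactly $s-1$ earlier items are active. By Fact 3.3, this has a formula of polynomial length. Put
$$\mathrm{Left}_{s,u}=\bigvee_h\mathrm{rank}_s(h)\wedge J_0(u,\pi_1(h)),\qquad\mathrm{Right}_{s,v}=\bigvee_h\mathrm{rank}_s(h)\wedge J_k(\pi_k(h),v).$$

The lengths of all Left and Right formulas are bounded by a fixed polynomial in the size of the CSP, which does not depend on $K$. Let $K$ be this bound. Consider the formula
$$\bigvee_s\Big[\bigvee_u\big(H[u]\wedge\mathrm{Left}_{s,u}\big)\Big]\wedge\Big[\bigvee_v\big(H'[v]\wedge\mathrm{Right}_{s,v}\big)\Big].$$
By the case distinction above, it is true whenever the provenance is.

Conversely, the two halves of a true cheap slot agree on $c_l$ and $x_l$, so they form a witness. The two halves of a true rank slot refer to the same active item, because at most one item has rank $s$. This item yields a witness. The formula is therefore equivalent to the provenance, and
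$$L^\neg\le(k+\mathrm{opt}')|A|\cdot4mK\le4(k+1)\,\Delta\cdot\mathrm{opt}'.\tag{3}$$
The formula depends on $\mathrm{opt}'$, but $D$ and $\Delta$ do not.

*Lower bound.* Let $f_1,\dots,f_k$ attain $\mathrm{opt}'$. Let $I$ be the set of items $(a,(e,\sigma))$ with $\sigma_l=f_l(z_{e,l})$ for all $l$. Then $|I|=\mathrm{opt}'\cdot|A|\le m$, so we can choose distinct values $v_h\in[m]$ for $h\in I$.

For a set $\Gamma\subseteq[m]\times I$, make exactly the following tuples outside $H$ and $H'$ true:

- in each bead $(l,z)$, the tuples through $x(a,f_l(z))$ for all $a$;
- in $J_0$, the tuples $(u,\pi_1(h))$ for $(u,h)\in\Gamma$;
- in $J_1,\dots,J_{k-1}$, the tuples of the items in $I$;
- in $J_k$, the tuples $(\pi_k(h),v_h)$ for $h\in I$.

In a true witness, every link now has both $c(\alpha_{l-1},\sigma_l)=c(\alpha_l,\sigma_l)$ and $x(\alpha_{l-1},\sigma_l)=x(\alpha_l,\sigma_l)$. By (C2), all its items are equal. The provenance thus becomes
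$$\bigvee_{(u,h)\in\Gamma}H[u]\wedge H'[v_h].$$

For $p\in[K]$, let $Y_p$ consist of all tuples $H(p,u)$ and $H'(v,p)$. These $K$ blocks are disjoint. If the other tuples of $H$ and $H'$ are false, different sets $\Gamma$ give different functions on $Y_p$. So each block has at least $2^{m|I|}$ subfunctions. Fact 3.2 gives
$$L^\neg\ge\tfrac14Km|I|=\tfrac14\,\Delta\cdot\mathrm{opt}'.\tag{4}$$
The theorem follows from (2), (3), and (4). ∎

**Proof of Corollary 8.2.** By Theorem 8.1, an approximation of $L^\neg$ within a factor $\alpha$ gives an approximation of $\mathrm{opt}$ within $O(\alpha)$. Moreover, $|D|\le n^{O(1)}$ for a CSP of size $n$.

Part (a) follows from Fact 3.4(a). For (b), apply Fact 3.4(b) with $\varepsilon/2$, and note that $(\log|D|)^{1-\varepsilon}=o\big((\log n)^{1-\varepsilon/2}\big)$. For (c), a gap of $n^{\Omega(1)}$ is also a gap of $|D|^{\Omega(1)}$. ∎
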